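# Training Past the Minimum of the Test Loss: When Early-Stopped Gradient Descent Is Minimax Optimal for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for gradient descent (GD) on the logistic loss are usually obtained by stopping where the test loss is small and then applying a calibration inequality. For Gaussian mixtures, this recipe was recently shown to give the minimax zero-one risk. We show that Gaussian mixtures are a boundary case. We determine the zero-one rate of early-stopped GD over classes of distributions indexed by an effective rank, a margin exponent and a calibration exponent. These classes contain noisy Gaussian mixtures and kernel logistic regression under Tsybakov's condition. For polynomial spectra, the answer is governed by one explicit exponent $\theta\in(0,1]$, and GD is minimax optimal if and only if $\theta\ge 1/2$. Whenever $\theta<1$, GD must in the worst case be run polynomially longer than the time that minimises the test loss, until the excess test loss is polynomially larger than its minimum. The proof calibrates the noise and the bias of the last iterate separately.

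## 1 Introduction

A classifier is trained on one loss and judged on another. In least-squares regression the two losses coincide, and early-stopped GD is minimax optimal in considerable generality [3, 4, 5]. In classification, the standard analysis has two steps: bound the excess logistic risk at a well-chosen time [2, 6], then convert this bound into a zero-one bound by a calibration inequality [7, 8].

Buna, Liu and Rebeschini [1] showed that these two steps can be lossless. For Gaussian mixtures with flipped labels, they proved a calibration inequality with a linear rate and deduced that early-stopped GD is minimax optimal. They also identified the mismatch between the two losses as an obstacle to choosing the stopping time in practice. This raises two questions. Is early-stopped GD still optimal when linear calibration fails? Does the logistic risk indicate the right time to stop?

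We answer both. Noise and bias damage a classifier in different ways. The noise in an iterate is small at each test point, so it changes only predictions very close to the decision boundary. The bias may be concentrated exactly where it changes the most predictions. The logistic risk weighs the two equally, and so it recommends stopping too early.

As an example, let the covariate be uniform on $[0,1]$, let the log-odds lie in a ball of the Sobolev space $H^1$, and assume Tsybakov's condition with exponent one. The two-step analysis stops kernel GD after $n^{2/3}$ iterations and gives excess zero-one risk $n^{-4/9}$. We prove that $n^{6/7}$ iterations give $n^{-4/7}$.

### 1.1 Main Contributions

Suppose that the effective rank at level $\eta$ is of order $\eta^{-\nu}$, the margin exponent is $\alpha$, and calibration holds with exponent $\kappa$ (see Section 2). Put
$$
\theta:=\max\Big\{\frac{2\kappa}{1+\alpha},\,1-\nu\Big\},\qquad \beta:=\frac{(1+\alpha)\theta}{2}.\tag{1}
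$$
Gaussian mixtures have $\alpha=\kappa=\theta=1$.

- **(Optimality)** For $\theta\ge1/2$, the last iterate of GD at a deterministic time is minimax optimal, with no logarithmic loss (Theorems 1–3). The model may be misspecified, and other spectral decays are covered.
- **(Necessity of overfitting the loss)** For $\theta<1$, stopping at the minimum of the test loss is polynomially suboptimal, even after temperature scaling. We determine the worst-case tradeoff between the two risks along the GD path, up to logarithms (Theorem 4 and Corollary 2).
- **(Sharp threshold)** For $\theta<1/2$, no stopping rule makes GD minimax optimal. We find its rate up to logarithms and give a procedure that is polynomially better (Theorem 5).

**Table 1.** Worst-case rates for GD. The lower bounds in the first and last rows hold up to logarithms.

| Stopping criterion | Time | Excess zero-one risk | Minimax optimal? |
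|---|---|---|---|
| Test loss | $n^{1/(1+\nu)}$ | $n^{-\beta/(1+\nu)}$ | only if $\theta=1$ |
| Accuracy, $\theta\ge1/2$ | $n^{1/(\theta+\nu)}$ | $n^{-\beta/(\theta+\nu)}$ | yes |
| Accuracy, $\theta<1/2$ | $n^{1/(1/2+\nu)}$ | $n^{-\beta/(1/2+\nu)}$ | no |

### 1.2 Related Work

The closest work is [1], whose upper bounds for polynomial and exponential spectra we recover at $\alpha=\kappa=1$. Wu et al. [2] study early stopping in well-specified Gaussian logistic regression. For kernel methods, Yao et al. [5] pass from $L^2$ error to zero-one risk, and Wei et al. [6] obtain $L^2$ rates for boosting with general losses. Lai et al. [10] prove zero-one optimality of least-squares gradient flow without a margin condition. That is the case $\alpha=0$, where again $\theta=1$. Boncoraglio and Zdeborová [16] compare early stopping with interpolation for kernel gradient flow under label noise.

Audibert and Tsybakov [9] showed that pointwise deviation bounds give fast zero-one rates, and applied this to local polynomials on Hölder classes. We use their peeling argument for the noise, and our statistical lower bound follows their hypercube scheme. For a Sobolev ball, their entropy bound gives the exponent $(1+\alpha)/(2+\alpha+2\nu)$ by minimising the zero-one loss over a net. When the design density is bounded below and $\theta\ge1/2$, our exponent for GD is at least $(1+\alpha)/(2+\alpha\nu+2\nu)$, which is strictly larger for $\alpha>0$.

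That bias and variance act differently on the zero-one risk was stressed by Friedman [12]. Test loss is often seen to rise while test accuracy still improves, and this is commonly attributed to growing confidence [13, 14]. Berta et al. [15] accordingly propose stopping on the loss after temperature scaling. The gap we prove is a gap in rates, and it survives such rescaling.

Our dynamics argument uses the self-concordance of the logistic loss [17]. The obstruction for $\theta<1/2$ is a form of the classical second-order bias of maximum likelihood [18, 19].

**Notation:** We write $\|v\|_M^2=v^\top Mv$, also in Hilbert spaces, and $\sigma(u)=1/(1+e^{-u})$. We set $\operatorname{sign}(0)=1$. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ may depend on $K,\alpha,\kappa,\nu$, but not on $n$, $t$ or the distribution. For a random variable $Z$, we write $Z\prec a$ if $(\mathbb E|Z|^m)^{1/m}\le C_ma$ for every $m\geq 1$. An event has *overwhelming probability* if it fails with probability at most $C_qn^{-q}$ for every $q$. The operators $P$ and $P_n$ denote population and empirical averages.

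## 2 Problem Setup

Let $X$ take values in a separable Hilbert space and let $Y\in\{\pm1\}$. Put $\Gamma=\mathbb E[XX^\top]$ and $\Gamma_\eta=\Gamma+\eta I$. The logistic risk is $\mathcal L(w)=\mathbb E\log(1+e^{-YX^\top w})$. We write $\mathcal R(h)$ for the zero-one risk of a classifier $h$ minus the Bayes risk, and $\mathcal R(w)$ when $h(x)=\operatorname{sign}(x^\top w)$.

**Training via GD:** Let $\widehat{\mathcal L}$ be the empirical logistic risk of $n$ i.i.d. samples. We normalise $\|\Gamma\|\le1$ and run
$$
w_0=0,\qquad w_{t+1}=w_t-\nabla\widehat{\mathcal L}(w_t).
$$

**The class of distributions:** Fix $K\ge1$. A *profile* is a nonincreasing function $r$ on $(0,1]$ such that $r(1)=1$, $\eta r(\eta)$ is nondecreasing, and $r(\eta)\ge\log(1/\eta)/K$. Profiles are continuous. The main examples are $\eta^{-\nu}$ with $\nu\in(0,1)$, for eigenvalues $\lambda_i\asymp i^{-1/\nu}$, and $\log(e/\eta)$, for exponentially decaying eigenvalues. Fix also
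$$
\alpha\ge0,\qquad \frac{1+\alpha}{2+\alpha}\le\kappa\le\min\Big\{1,\frac{1+\alpha}2\Big\}.
$$

**Assumption 1.** The class $\mathcal P=\mathcal P(r,\alpha,\kappa,K)$ consists of the distributions with the following properties.

- **(A1) Alignment.** $\mathcal L$ has a minimiser $w^*$ with $\|w^*\|\le K$, and $\mathbb E[Y\mid X]=a(X)\,X^\top w^*$ for a function $0\le a\le K$.
- **(A2) Effective rank.** $\|\Gamma\|\le1$ and $\mathbb E[XX^\top\mathbf 1\{\|X\|\le K\}]\succeq\Gamma/K$. For all $\eta\in(0,1]$ and $u\ge0$,
$$\mathbb P\big(\|X\|^2_{\Gamma_\eta^{-1}}>K(r(\eta)+u)\big)\le e^{-u}.$$
- **(A3) Margin.** $\mathbb P(0<|X^\top w^*|\le u)\le Ku^\alpha$ for all $u>0$.
- **(A4) Calibration.** $\mathcal R(w)\le K\|w-w^*\|_\Gamma^{2\kappa}$ for all $w$.

The mean of $\|X\|^2_{\Gamma_\eta^{-1}}$ is the effective rank $\operatorname{tr}(\Gamma\Gamma_\eta^{-1})$. Condition (A1) allows misspecification. It implies
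$$
\mathcal R(w)=\mathbb E\big[\,|\mathbb E[Y\mid X]|\;\mathbf 1\{\operatorname{sign}(X^\top w)\ne\operatorname{sign}(X^\top w^*)\}\big].\tag{2}
$$
Since
$$
\mathcal L(w)-\mathcal L(w^*)\le\|w-w^*\|^2_\Gamma/8,\tag{3}
$$
any calibration inequality $\mathcal R(w)\le K(\mathcal L(w)-\mathcal L(w^*))^\kappa$ implies (A4).

At $\kappa=(1+\alpha)/(2+\alpha)$, condition (A4) is automatic after enlarging $K$. Indeed, (2) and (A3) give $\mathcal R(w)\le K^2u^{1+\alpha}+K\|w-w^*\|_\Gamma^2/u$ for every $u>0$.

**Example 1 (Gaussian mixtures with flipped labels).** Let $X=\widetilde Y\mu+\mathcal N(0,\Sigma)$ with $\widetilde Y$ uniform on $\{\pm1\}$, and flip $\widetilde Y$ with probability $p<1/2$ to obtain $Y$. Lemmas 1 and 5 of [1] give (A1). The score $X^\top w^*$ has a bounded density, so $\alpha=1$. Lemma 8 of [1] gives $\kappa=1$. After rescaling, (A2) holds whenever the effective rank of $\Sigma$ is $\lesssim r$. The tail bound is Gaussian concentration, and the truncation bound follows from Cauchy–Schwarz and $\mathbb E(X^\top v)^4\le3\|v\|_\Gamma^4$.

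**Example 2 (Kernel logistic regression).** Let $X$ be the feature map of a bounded kernel. Suppose the model is *well specified*, that is, $\mathbb P(Y=1\mid X)=\sigma(X^\top w^*)$. Then (A1) holds, (A3) is Tsybakov's condition, and (A2) follows from the usual embedding condition [11]. For $H^s([0,1]^d)$ with $s>d/2$ and a design density bounded below, the interpolation inequality $\|f\|_\infty^2\lesssim\eta^{-d/(2s)}(\|f\|_{L^2}^2+\eta\|f\|_{H^s}^2)$ gives $\nu=d/(2s)$.

In all lower bounds, $K$ is assumed to exceed a constant depending only on $\alpha$ and, for polynomial profiles, on $\nu$.

## 3 Minimax Optimality of Early-Stopped GD

### 3.1 Upper Bound for Early-Stopped GD

For an integer $t\ge1$, define
$$
D_t:=r(1/t)+\log n,\qquad\delta_t^2:=\frac{D_t}{n},\qquad
\Psi(t):=\delta_t^{1+\alpha}+\min\Big\{t^{-\kappa},\Big(\frac{D_t}{t}\Big)^{\frac{1+\alpha}2}\Big\}.
$$

**Theorem 1 (Upper bound).** *Let $1\le t\le n$ satisfy $t\delta_t^4\lesssim1$. Uniformly over $\mathcal P$,*
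$$
\mathbb E\,\mathcal R(w_t)\lesssim\Psi(t),\qquad
\mathbb E\min\{1,\mathcal L(w_t)-\mathcal L(w^*)\}\lesssim\delta_t^2+1/t.
$$

Applying (A4) to the whole error would give $\delta_t^{2\kappa}+t^{-\kappa}$. Theorem 1 replaces the variance term by $\delta_t^{1+\alpha}$, whatever the value of $\kappa$. This moves the best stopping time later.

#### 3.1.1 New Proof Techniques

With $\eta=1/t$, abbreviate $\|v\|_+=\|v\|_{\Gamma_\eta}$ and $\|x\|_-=\|x\|_{\Gamma_\eta^{-1}}$. We split the error into random vectors $z$ and $b$ satisfying
$$
|x^\top z|\prec\frac{\|x\|_-}{\sqrt n}\ \text{ for every fixed }x,\qquad\|b\|_+\prec\frac1{\sqrt t}.\tag{4}
$$

**Lemma 1 (Split calibration).** *If (4) holds, then $\mathbb E\,\mathcal R(w^*+z+b)\lesssim\Psi(t)$.*

**Lemma 2 (Decomposition of the last iterate).** *Under the hypotheses of Theorem 1, there are $z,b$ satisfying (4) and $\|z\|_+\prec\delta_t$ such that $w_t=w^*+z+b$ with overwhelming probability.*

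Lemma 2 is the main technical step. At the relevant times, $t^{-1/2}$ can be polynomially smaller than the error of $w_t$, so a bound on the excess logistic risk cannot give (4). Nor need $w_t$ stay in a bounded ball, as it does in [1]. We therefore follow GD relative to a moving centre $w^*+z_s$, where $z_s$ is the linearised noise. In this frame, GD minimises a convex objective that changes with $s$. Self-concordance shows that its nonlinear part grows by a factor of at most $1+1/(2s+2)$ per step, which is slow enough for a potential argument to control the last iterate.

### 3.2 Statistical Lower Bound

Put $\theta_0=2\kappa/(1+\alpha)\in[2/(2+\alpha),1]$ and define
$$
\eta_n:=\min\{\eta\in[1/n,1]:r(\eta)\le n\eta^{\theta_0}\},\qquad\varepsilon_n^2:=r(\eta_n)/n.
$$
For $\theta_0=1$, this is the analogue of the critical level in [1].

**Theorem 2 (Statistical lower bound).** *For every procedure $\widehat h$, there is a well-specified distribution in $\mathcal P$ under which $\mathbb E\,\mathcal R(\widehat h)\gtrsim\varepsilon_n^{1+\alpha}$.*

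### 3.3 Statistical Optimality

**Theorem 3 (Matching bounds).** *Suppose $\varepsilon_n^4\lesssim\eta_n$, which holds for every profile if $\theta_0\ge1/2$. Let $\tau=\lceil1/\eta_n\rceil$. Then*
$$
\sup_{\mathcal P}\mathbb E\,\mathcal R(w_\tau)\;\asymp\;\inf_{\widehat h}\sup_{\mathcal P}\mathbb E\,\mathcal R(\widehat h)\;\asymp\;\varepsilon_n^{1+\alpha}.
$$

**Corollary 1 (Polynomial and exponential decay).** *For $r(\eta)=\eta^{-\nu}$ and $\theta\ge1/2$, the minimax rate is $n^{-\beta/(\theta+\nu)}$, and GD attains it at $\tau\asymp n^{1/(\theta+\nu)}$. For $r(\eta)=\log(e/\eta)$ and all $\alpha,\kappa$, the minimax rate is $(\log n/n)^{(1+\alpha)/2}$, and $w_\tau$ attains it.*

**Remark 1 (Data-driven stopping).** The time $\tau$ does not depend on $w^*$. It can often be replaced by validation on accuracy. Suppose that $\mathbb P(|\mathbb E[Y\mid X]|\le u)\le Ku^\alpha$ for all $u>0$. Selecting among $J$ classifiers by their error on $n$ fresh samples then gives expected excess risk $\lesssim\min_j\mathcal R(h_j)+(\log(2J)/n)^{(1+\alpha)/(2+\alpha)}$ [24, Section 8]. Applied to the dyadic checkpoints $t\le n$, this attains the polynomial rate of Corollary 1 whenever $\alpha\theta<2\nu$, without knowledge of any exponent.

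## 4 Lower Bounds Along the GD Path

In this section $r(\eta)=\eta^{-\nu}$. Define
$$
t_{\mathcal L}:=n^{1/(1+\nu)},\qquad t_c:=n^{1/(1/2+\nu)}.
$$
For $t_{\mathcal L}\le T\le\min\{n^{1/(\theta+\nu)},t_c\}$, Theorem 1 bounds the excess zero-one and logistic risks at time $T$ by $T^{-\beta}$ and $T^\nu/n$. The next theorem shows that, up to logarithms, no iterate can improve on both.

**Theorem 4 (Tradeoff along the path).** *Let $t_{\mathcal L}\le T\le n$ and $\varrho:=T^{-\beta}(\log n)^{-3(1+\alpha)}$. For large $n$, there is a well-specified distribution in $\mathcal P$ such that the following hold together, with probability tending to one.*

1. *For all $t\le T\log^2n$, we have $\mathcal R(w_t)\gtrsim\varrho$.*
2. *For all $t>T\log^2n$, we have $\inf_{c\in\mathbb R}\mathcal L(cw_t)-\mathcal L(w^*)\gtrsim T^\nu/n$.*
3. *If $\nu>1/2$ and $T\ge t_c$, then $\mathcal R(w_t)\gtrsim\varrho$ for all $t>T\log^2n$ as well.*

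These bounds are simultaneous in $t$. They therefore apply to every stopping rule, including rules that know the distribution.

**Corollary 2 (The test loss stops too early).** *Let $\theta<1$. Each statement below holds for some distribution in $\mathcal P$, with probability tending to one.*

*(a) Some iterate has excess logistic risk at most $n^{-1/(1+\nu)}\log n$. Every iterate that meets this bound, even after rescaling, has $\mathcal R(w_t)\ge n^{-\beta/(1+\nu)}(\log n)^{-C}$.*

*(b) Let $\theta\ge1/2$ and fix a small $\epsilon>0$. Every iterate whose excess zero-one risk is within a factor $\log n$ of the minimax rate has excess logistic risk $\gtrsim n^{-\theta/(\theta+\nu)-\epsilon}$. This is polynomially larger than the minimum along the path.*

**Theorem 5 (The threshold is sharp).** *Let $\theta<1/2$. For large $n$,*
$$
t_c^{-\beta}(\log n)^{-3(1+\alpha)}\lesssim\sup_{\mathcal P}\mathbb E\inf_{t\ge0}\mathcal R(w_t)\le\sup_{\mathcal P}\mathbb E\,\mathcal R(w_{\lceil t_c\rceil})\lesssim t_c^{-\beta}.
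$$
*Moreover, there are $c>0$ and a procedure $\widehat w$ with $\sup_{\mathcal P}\mathbb E\,\mathcal R(\widehat w)\lesssim n^{-c}\,t_c^{-\beta}$. Together with Corollary 1, this shows that early-stopped GD is minimax optimal if and only if $\theta\ge1/2$.*

The nonlinearity of the loss turns noise of size $\delta_t$ into a bias of size $\delta_t^2$. At time $t_c$, this bias overtakes the bias $t^{-1/2}$ caused by stopping early.

## 5 Conclusion

Early-stopped GD is minimax optimal for classification well beyond Gaussian mixtures. For polynomial spectra, the test loss identifies the right stopping time only in the boundary case $\theta=1$. For $1/2\le\theta<1$, optimal accuracy requires overfitting the loss, and for $\theta<1/2$ no stopping time suffices.

Our lower bounds are worst-case statements over $\mathcal P$, and a particular kernel may behave better. We treat only signals of bounded norm. For $\theta<1/2$, we have determined the exponent of GD and shown that it is not minimax, but we have not determined whether any procedure attains the bound of Theorem 2.

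# Technical Appendices

## A Concentration Lemmas

We use three published inequalities.

- **Rosenthal** [20]. For i.i.d. Hilbert-valued $Z_i$ and $m\ge2$,
$$\|(P_n-P)Z\|_{L^m}\le C_m\big(n^{-1/2}\|Z\|_{L^2}+n^{1/m-1}\|Z\|_{L^m}\big).$$
- **Decoupling** [21, Theorem 3.1.1]. For a Hilbert-valued kernel $k$ and an independent copy $(Z_j')$ of the sample,
$$\Big\|\sum_{i\ne j}k(Z_i,Z_j)\Big\|_{L^m}\le C\Big\|\sum_{i\ne j}k(Z_i,Z'_j)\Big\|_{L^m}.$$
- **Operator Bernstein** [22, 23]. Let $Z_i$ be i.i.d. centred self-adjoint operators with $\|Z\|\le U$, $\|\mathbb EZ^2\|\le U$ and $\operatorname{tr}\mathbb EZ^2\le U^2$. If $s\le1$ and $ns^2\ge CU$, then $\mathbb P(\|P_nZ\|>s)\le CUe^{-cns^2/U}$.

Fix $t\le n$ and write $\eta=1/t$, $D=D_t$ and $\delta=\delta_t$. By (A2),
$$
\|X\|_-\prec\sqrt D,\qquad\mathbb P(\|X\|_-^2>C_qD)\le n^{-q}\quad\text{for every }q.\tag{5}
$$
In the rest of this appendix, **we assume that $\delta\le n^{-1/8}$ and $n$ is large.** For any vector $v$ and any real random variable $\xi$,
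$$
\mathbb E\big[\|X\|_-^2(X^\top v)^2\big]\lesssim D\|v\|_+^2,\qquad\|\mathbb E[\xi X]\|_-\le(\mathbb E\xi^2)^{1/2}.\tag{6}
$$
The first bound follows by splitting on the event in (5), and the second by Cauchy–Schwarz.

**Lemma 3 (Moments).** *For a fixed vector $v$ and a fixed function $\psi=\psi(X,Y)$ with $|\psi|\le1$:*

- *(a) $|(P_n-P)[\psi X^\top v]|\prec\|v\|_+/\sqrt n$;*
- *(b) $\|(P_n-P)[\psi X]\|_-\prec\delta$;*
- *(c) $\|(P_n-P)[\psi XX^\top]v\|_-\prec\delta\|v\|_+$.*

*Proof.* It suffices to take $m\ge8$, so that $n^{1/m}\delta\le1$. By (5) and (6), the $L^2$ and $L^m$ norms of the summands are at most constant multiples of $(\|v\|_+,\sqrt D\|v\|_+)$ in (a), of $(\sqrt D,\sqrt D)$ in (b), and of $(\sqrt D\|v\|_+,D\|v\|_+)$ in (c). Apply Rosenthal's inequality. ∎

**Lemma 4 (Empirical covariance).** *With overwhelming probability,*
$$
P_n[XX^\top]\preceq2\Gamma_\eta,\qquad P_n[XX^\top\mathbf 1\{\|X\|\le K\}]\succeq\frac{\Gamma_\eta}{2K}-\eta I.\tag{7}
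$$

*Proof.* Let $Z=\Gamma_\eta^{-1/2}XX^\top\Gamma_\eta^{-1/2}$, with or without the factor $\mathbf 1\{\|X\|\le K\}$. Fix $q\ge2$ and set $Z$ to zero when $\|X\|_-^2>C_qD$. By (5), this alters a sample point with probability at most $n^{1-q}$ and moves the mean by $O(Dn^{-q/2})=o(1)$.

After centring, operator Bernstein applies with $U\asymp D$. Since $n/D\ge n^{1/4}$, the untruncated operators satisfy $\|(P_n-P)Z\|\le1/(2K)$ with overwhelming probability. Now use (A2). ∎

Write
$$
g=\nabla\widehat{\mathcal L}(w^*)=\frac1n\sum_ig_i,\qquad g_i=\big(\sigma(X_i^\top w^*)-\mathbf 1\{Y_i=1\}\big)X_i.
$$
The $g_i$ are centred because $w^*$ minimises $\mathcal L$. Let $H$ and $\widehat H$ be the Hessians of $\mathcal L$ and $\widehat{\mathcal L}$ at $w^*$. By (A1) and (A2), $\sigma'(K^2)\Gamma/K\preceq H\preceq\Gamma/4$.

**Lemma 5 (Linearised noise).** *Let $z=\pm Ag$, where $A$ is deterministic and $0\preceq A\preceq C\Gamma_\eta^{-1}$. For every fixed $x$ and every $i$,*
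$$
|x^\top z|\prec\frac{\|x\|_-}{\sqrt n},\qquad\|z\|_+\prec\delta,\qquad|X_i^\top z|\prec\delta,\qquad\|(\widehat H-H)z\|_-\prec\delta^2.
$$

*Proof.* We have $\|Ax\|_+\lesssim\|x\|_-$. The first two bounds thus follow from Lemma 3(a) and (b). For the third, the term $|X_i^\top Ag_i|/n$ is $\prec D/n\le\delta$. Conditionally on $X_i$, the other terms are handled as in the first bound.

For the fourth, put $B_i=\sigma'(X_i^\top w^*)X_iX_i^\top-H$, so that $(\widehat H-H)Ag=n^{-2}\sum_{i,j}B_iAg_j$. The diagonal part is
$$
\frac1nP_n[\xi X]-\frac1nHAg,\qquad\xi_i=\sigma'(X_i^\top w^*)\,X_i^\top Ag_i\prec D.
$$
By (6) and Rosenthal's inequality, $\|P_n[\xi X]\|_-\prec D+D^{3/2}/\sqrt n\lesssim D$. Also $\|HAg\|_-\le\|Ag\|_+\prec\delta$. So the diagonal part is $\prec\delta^2$.

In the off-diagonal part, decoupling lets us replace $g_j$ by independent copies $g_j'$, with average $g'$. We restore the terms $i=j$, which are bounded as above, and obtain $(\widehat H-H)Ag'$. Conditionally on $g'$, apply Lemma 3(c), and then use $\|Ag'\|_+\prec\delta$. ∎

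## B Proof of the Early-Stopped GD Upper Bound

### B.1 Proof of Lemma 1

For each $x$, the set of $w$ with $\operatorname{sign}(x^\top w)=\operatorname{sign}(x^\top w^*)$ is convex. Hence (2) gives
$$
\mathcal R(w^*+z+b)\le\mathcal R(w^*+2z)+\mathcal R(w^*+2b).\tag{8}
$$

Let $v$ be a random vector with $|x^\top v|\prec\epsilon\|x\|_-/\sqrt D$ for every $x$. We claim that
$$
\mathbb E\,\mathcal R(w^*+v)\lesssim\epsilon^{1+\alpha}+n^{-1-\alpha}.\tag{9}
$$
By (5), test points with $\|x\|_-^2>CD$ contribute at most $n^{-1-\alpha}$. At any other test point, a sign error requires $|x^\top v|\ge|x^\top w^*|$. By Markov's inequality, this has probability $\lesssim(\epsilon/|x^\top w^*|)^{2+\alpha}$.

We now peel as in [9, Lemma 3.1]. By (A1) and (A3), the set $\{|x^\top w^*|\le\epsilon\}$ contributes $\lesssim\epsilon^{1+\alpha}$. The shell $\{2^j\epsilon<|x^\top w^*|\le2^{j+1}\epsilon\}$ contributes $\lesssim(2^j\epsilon)^{1+\alpha}2^{-j(2+\alpha)}$. Summing over $j\ge0$ proves (9).

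Apply (9) to $2z$ with $\epsilon=\delta$. For $2b$, apply either (A4), which gives $t^{-\kappa}$, or (9) with $\epsilon=\sqrt{D/t}$. Since $n^{-1-\alpha}\le\delta^{1+\alpha}$, the lemma follows from (8). ∎

### B.2 Proof of Lemma 2

We have $D\le t(1+\log n)$, so the hypothesis gives $\delta^6\lesssim(1+\log n)/n$. Thus Appendix A applies for large $n$. For bounded $n$, the claim is trivial with $z=b=0$.

**Step 1: The moving centre.** Define
$$
z_0=0,\qquad z_{s+1}=z_s-(g+Hz_s),\qquad u_s=w^*+z_s,\qquad \dot z_s=(s+1)(z_{s+1}-z_s).
$$
Then $z_s=-\sum_{j<s}(I-H)^jg$ and $\dot z_s=-(s+1)(I-H)^sg$. For $\lambda\in[0,1]$ and $s<t$,
$$
(s+1)(1-\lambda)^s\le\sum_{j\le s}(1-\lambda)^j\le\min\{t,1/\lambda\}\le\frac2{\lambda+\eta}.
$$
Also $(H+\eta I)^{-1}\preceq C\Gamma_\eta^{-1}$. So Lemma 5 applies to $z_s$ for $s\le t$ and to $\dot z_s$ for $s<t$.

Let $\Omega$ be the event that (7) holds, $|X_i^\top z_s|\le1$, and $|X_i^\top\dot z_s|\le1/4$, for all $i$ and all these $s$. By Lemmas 4 and 5, Markov's inequality and a union bound, $\Omega$ has overwhelming probability. We work on $\Omega$.

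**Step 2: The linearisation error.** Put
$$
\rho_s=\nabla\widehat{\mathcal L}(u_s)-g-Hz_s,\qquad\dot\rho_s=(s+1)(\rho_{s+1}-\rho_s),\qquad\Delta_s=\|\rho_s\|_-+\|\dot\rho_s\|_-.
$$
Since $|\sigma''|\le1$, Taylor's formula gives
$$
\begin{aligned}
\rho_s&=(\widehat H-H)z_s+P_n[\xi X],&|\xi|&\le(X^\top z_s)^2,\\
\dot\rho_s&=(\widehat H-H)\dot z_s+P_n[\xi'X],&|\xi'|&\le(|X^\top z_s|+|X^\top z_{s+1}|)\,|X^\top\dot z_s|.
\end{aligned}
$$
By (7), $\|P_n[\xi X]\|_-^2\le2P_n\xi^2$, and likewise for $\xi'$. Lemma 5 and the inequalities of Hölder and Minkowski give $\mathbf 1_\Omega\Delta_s\prec\delta^2$. Therefore
$$
Q:=1+\sum_{s<t}\Delta_s^2\quad\text{satisfies}\quad\mathbf 1_\Omega Q\prec1+t\delta^4\lesssim1.\tag{10}
$$
Telescoping gives $s\rho_s=\sum_{j<s}(\rho_j+\dot\rho_j)$. By Cauchy–Schwarz,
$$
s\|\rho_s\|_-^2\le Q\qquad\text{for all }s\le t.\tag{11}
$$

**Step 3: A slowly changing objective.** Let $b_s=w_s-u_s$, so that $b_0=-w^*$. Define
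$$
V_s(b)=\widehat{\mathcal L}(u_s+b)-\widehat{\mathcal L}(u_s)-\nabla\widehat{\mathcal L}(u_s)^\top b,\qquad F_s(b)=V_s(b)+\rho_s^\top b.
$$
Then $b_{s+1}=b_s-\nabla F_s(b_s)$. The function $F_s$ is convex and vanishes at $0$. It is $1$-smooth because $\|P_n[XX^\top]\|\le4$. The standard inequalities for one gradient step, with comparator $0$, give
$$
F_s(b_{s+1})\le F_s(b_s),\qquad\|b_{s+1}\|^2\le\|b_s\|^2-2F_s(b_{s+1}).\tag{12}
$$

Next, write
$$
V_s(b)=P_n\Big[(X^\top b)^2\int_0^1(1-y)\,\sigma'(X^\top u_s+yX^\top b)\,dy\Big].
$$
The function $\log\sigma'$ is $1$-Lipschitz, and $|X_i^\top(u_{s+1}-u_s)|\le1/(4s+4)$. Hence $V_{s+1}\le e^{1/(4s+4)}V_s$, and so
$$
(s+1)\big(V_{s+1}(b)-V_s(b)\big)\le\tfrac12V_s(b)\qquad\text{for every }b.\tag{13}
$$

Let $M=\max\{1,\max_{s\le t}\|b_s\|\}$. If $\|b\|\le M$, $\|X_i\|\le K$ and $y\le1/(2KM)$, the argument of $\sigma'$ above has absolute value at most $K^2+2$. So the integral is at least $c/M$ at these sample points, for some $c\le1$. By (7), there is $c_0>0$ with
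$$
V_s(b)\ge\frac{c_0}M\|b\|_+^2-\eta M\qquad\text{whenever }\|b\|\le M.\tag{14}
$$

**Step 4: The potential.** Let $\Phi_s=sF_s(b_s)+\|b_s\|^2$. Using (12), (13) and (14) in turn,
$$
\begin{aligned}
\Phi_{s+1}-\Phi_s&\le(s+1)(F_{s+1}-F_s)(b_{s+1})-F_s(b_{s+1})\\
&\le-\tfrac12V_s(b_{s+1})+\Delta_s\|b_{s+1}\|_+\\
&\le\frac{M\Delta_s^2}{2c_0}+\frac{\eta M}2.
\end{aligned}
$$
As $\Phi_0\le K^2$ and $\eta t=1$, we get $\Phi_s\lesssim MQ$ for all $s\le t$. In the other direction, (14) gives
$$
F_s(b_s)\ge\frac{c_0}{2M}\|b_s\|_+^2-\frac M{2c_0}\|\rho_s\|_-^2-\eta M.
$$
Combining these bounds with (11),
$$
\frac{c_0s}{2M}\|b_s\|_+^2+\|b_s\|^2\lesssim MQ\qquad\text{for all }s\le t.
$$
Maximising over $s$ gives $M^2\lesssim MQ$, so $M\lesssim Q$. Taking $s=t$ then gives $t\|b_t\|_+^2\lesssim Q^3$. By (10) and Lemma 5, the vectors $z=z_t$ and $b=\mathbf 1_\Omega b_t$ have the required properties. ∎

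### B.3 Proof of Theorem 1

The first bound follows from Lemmas 1 and 2. The second follows from Lemma 2 and (3). In both, the exceptional event contributes at most $C_qn^{-q}$, which is negligible because $\delta_t^2\ge1/n$. ∎

## C Proofs of the Statistical Lower Bound and of Optimality

By continuity of $r$, either $\eta_n=1/n$ or $\varepsilon_n^2=\eta_n^{\theta_0}$. In both cases, writing $\eta=\eta_n$ and $\varepsilon=\varepsilon_n$,
$$
\eta\le\varepsilon^2\le\eta^{\theta_0},\qquad\text{and hence}\qquad\varepsilon^{2+\alpha}\le\eta,\quad\varepsilon^{1+\alpha}\le\eta^\kappa.\tag{15}
$$

### C.1 Proof of Theorem 2

**Step 1: Construction.** Let $k=\lfloor n\eta\rfloor\ge n\eta/2$ and $\pi=\varepsilon^\alpha/2$. Let $e_0,\dots,e_k$ be orthonormal. Draw $J$ uniformly from $\{1,\dots,k\}$ and an independent uniform sign, and set
$$
X=\begin{cases}\frac12\sqrt k\,\varepsilon\,e_J&\text{with probability }\pi\quad\text{(boundary points)},\\[2pt]
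\frac12(e_0\pm\sqrt{k\eta}\,e_J)&\text{with probability }1-\pi\quad\text{(bulk points)}.\end{cases}
$$
For $\omega\in\{\pm1\}^k$, let the labels be well specified with $w^*=2e_0+k^{-1/2}\sum_j\omega_je_j$. The score is $\omega_j\varepsilon/2$ at the $j$th boundary point and at least $1/2$ on the bulk.

**Step 2: Membership in $\mathcal P$.** Conditions (A1) and (A3) are immediate. We have $k\eta\le k\varepsilon^2\le\eta r(\eta)\le1$, so $\|X\|\le1$. The matrix $\Gamma$ is diagonal, with $\Gamma_{00}\ge1/8$ and, by (15), $\eta/8\le\Gamma_{jj}\le\eta/2$. For $\zeta\in(0,1]$, the two monotonicity properties of $r$ give
$$
\|X\|^2_{\Gamma_\zeta^{-1}}\lesssim1+\frac{\eta r(\eta)}{\eta+\zeta}\le2r(\zeta).
$$
This proves (A2).

For (A4), let $v=w-w^*$. By Chebyshev's inequality, errors on the bulk contribute at most $\min\{1,4\|v\|_\Gamma^2\}\le4\|v\|_\Gamma^{2\kappa}$. An error at the $j$th boundary point requires $v_j^2\ge1/k$. These errors therefore contribute at most
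$$
\varepsilon^{1+\alpha}\min\{1,8\|v\|_\Gamma^2/\eta\}\le8\varepsilon^{1+\alpha}\eta^{-\kappa}\|v\|_\Gamma^{2\kappa}\le8\|v\|_\Gamma^{2\kappa}.
$$

**Step 3: Assouad's argument.** In a well-specified model, excess logistic risk equals Kullback–Leibler divergence. By (3), flipping $\omega_j$ changes the law of the sample by a divergence of at most $\frac n8\cdot\frac\eta2\cdot\frac4k\le\frac12$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For uniform $\omega$, any procedure therefore errs at each boundary point with probability at least $1/4$. Its average excess risk is at least $\frac\pi4\tanh(\varepsilon/4)\gtrsim\varepsilon^{1+\alpha}$. ∎

### C.2 Proofs of Theorem 3 and Corollary 1

If $\eta>1/n$, then $n\eta\le n\eta^{\theta_0}=r(\eta)\le1/\eta$. So in both cases $\eta\le n^{-1/2}$ and $r(\eta)\gtrsim\log n$. Hence $\delta_\tau\asymp\varepsilon$, and Theorem 1 applies at $\tau\le n$.

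If $\eta>1/n$, then $\tau^{-\kappa}\le\eta^\kappa=\varepsilon^{1+\alpha}$. If $\eta=1/n$, then $D_\tau/\tau=\delta_\tau^2$. Thus $\Psi(\tau)\lesssim\varepsilon^{1+\alpha}$, which matches Theorem 2. When $\theta_0\ge1/2$, the hypothesis $\varepsilon^4\le\eta$ follows from (15).

For $r(\eta)=\eta^{-\nu}$, we have $\eta_n=n^{-1/(\theta+\nu)}$ and $\varepsilon_n^2=\eta_n^\theta$, so the hypothesis holds when $\theta\ge1/2$. For $r(\eta)=\log(e/\eta)$, we have $\varepsilon_n^2\asymp\log n/n$, so $\varepsilon_n^4\lesssim1/n\le\eta_n$. ∎

## D Proofs of the Lower Bounds Along the Path

### D.1 Proof of Theorem 4

The distribution has two orthogonal blocks. The first contains a direction that GD learns slowly. The second contains many cells whose noise GD eventually fits.

**Step 1: Construction.** Put $L=\log n$ and
$$
\eta=\frac1T,\quad\lambda=\frac\eta{L^6},\quad h=\frac{\eta^{\theta/2}}{L^3},\quad\pi=\frac{h^\alpha}{16},\quad k=\lceil T^\nu\rceil,\quad\delta^2=\frac kn.
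$$
Then $h^{1+\alpha}=\varrho$. By (1),
$$
h^{2+\alpha}\le\lambda,\qquad h^{1+\alpha}\le\lambda^\kappa,\qquad h^2\le\lambda^{1-\nu},\qquad L^2h^2\le\eta^{1-\nu}.\tag{16}
$$
Let $e,e',e_0,\dots,e_k$ be orthonormal. The labels are well specified with $w^*=e+e'+e_0$, and $X$ has the following law.

| Point | Mass | True score |
|---|---|---|
| $x_\pm=e\pm\sqrt\lambda\,e'$ | $1/4$ each | $1\pm\sqrt\lambda$ |
| $y=h(2e'-e)$ | $\pi$ | $h$ |
| $x_0=e_0$ | $1/4-2\pi$ | $1$ |
| $x_j=e_0+\sqrt{k\eta}\,e_j$, $1\le j\le k$ | $1/(4k)$ each | $1$ |
| $y'=h\big(Lk^{-1/2}\sum_{j\ge1}e_j-e_0\big)$ | $\pi$ | $-h$ |

Conditions (A1) and (A3) are immediate. For large $n$, we have $\|X\|^2\le2$, $\|\Gamma\|\le1$ and $\Gamma\succeq c\operatorname{diag}(1,\lambda,1,\eta,\dots,\eta)$. By (16), for $\zeta\in(0,1]$,
$$
\|X\|^2_{\Gamma_\zeta^{-1}}\lesssim1+\frac{\lambda^{1-\nu}}{\lambda+\zeta}+\frac{\eta^{1-\nu}}{\eta+\zeta}\lesssim\zeta^{-\nu},
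$$
which gives (A2).

An error at $y$ or $y'$ costs $\asymp h^{1+\alpha}\le\lambda^\kappa$ and requires $\|w-w^*\|_\Gamma^2\gtrsim\lambda$. All other points have score at least $1/2$ and are handled by Chebyshev's inequality as in Appendix C.1. This gives (A4).

Every support point lies in $\operatorname{span}(e,e')$ or in $\operatorname{span}(e_0,\dots,e_k)$, so GD evolves separately on these two blocks. We write $\widehat m$, with the appropriate subscript, for the empirical mass of a support point. The estimates below hold on one event, of probability tending to one, that does not depend on $t$.

**Step 2: Early times.** Let $a=e^\top w$ and $a'=e'^\top w$. Uniformly over $|a|,|a'|\le2$,
$$
\begin{aligned}
e^\top\nabla\widehat{\mathcal L}(w)&=\tfrac12(\sigma(a)-\sigma(1))+o(1),\\
|e'^\top\nabla\widehat{\mathcal L}(w)|&\le Z:=|e'^\top\nabla\widehat{\mathcal L}(w^*)|+\sqrt\lambda\,|\widehat m_+-\widehat m_-|+C\lambda+Ch^2\widehat m_y.
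\end{aligned}
$$
By (16) and $T\le n$, we have $\mathbb EZ\lesssim\sqrt{\lambda/n}+\lambda\lesssim1/(TL^3)$. So we may assume $TL^2Z\le0.01$.

The increasing map $a\mapsto a-\frac12(\sigma(a)-\sigma(1))$ sends $[0,2]$ into $[0.11,1.93]$. By induction, the iterates satisfy $a\in[0.1,2]$ and $|a'|\le0.01$ for $1\le t\le TL^2$. Their score $h(2a'-a)$ at $y$ thus has the wrong sign. The iterate $w_0=0$ errs at $y'$. This proves part 1.

**Step 3: Convergence of the second block.** For $0\le j\le k$, let $f_j=x_j^\top w_t$ and let $\widehat p_j$ be the fraction of positive labels at $x_j$. Put
$$
d_j=f_j-f_0,\qquad\bar d=\frac1k\sum_{j\ge1}d_j,\qquad\Lambda=\frac{Lh}{\sqrt\eta}.
$$
Then $y'^\top w_t=\Lambda\bar d-hf_0$, and $\Lambda^2\pi\le L^{-4}$ by (16). Define
$$
S=P_n\big[\mathbf 1\{X=y'\}\big(\sigma(y'^\top w_t)-\mathbf 1\{Y=1\}\big)\big],
$$
and let $S^*$ be the same quantity at $w^*$. The coordinates of the gradient are
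$$
\begin{aligned}
\partial_j\widehat{\mathcal L}&=\sqrt{k\eta}\,\big[\widehat m_j(\sigma(f_j)-\widehat p_j)+\Lambda S/k\big]\qquad(j\ge1),\\
\partial_0\widehat{\mathcal L}&=\textstyle\sum_{j\ge0}\widehat m_j(\sigma(f_j)-\widehat p_j)-hS.
\end{aligned}\tag{17}
$$

Since $n/k\gtrsim n^{1-\nu}$, Chernoff bounds give $\widehat m_0\ge1/9$, $k\widehat m_j=\frac14+o(1)$ for $j\ge1$, and $\widehat p_j=\sigma(1)+o(1)$ for $j\ge0$, uniformly in $j$. Markov's inequality gives $\widehat m_{y'}\le L\pi$ and $|S^*|\le L\sqrt{\pi/n}$. In particular, $\Lambda|S|\le L\Lambda\pi\le1/L$ at all times.

The empirical risk never exceeds $\log2$ along the path. Its terms at $x_0$ therefore force $|f_0|\le C_0$ for a constant $C_0$. By (17), one step changes $d_j$ by
$$-\eta\big[k\widehat m_j(\sigma(f_0+d_j)-\widehat p_j)+\Lambda S\big].$$
This change has size at most one, and it points towards zero when $|d_j|\ge C_0+2$. So $|d_j|\le C_0+3$ at all times.

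On this convex region, the Hessian of the second block lies between $c\eta I$ and $I$. The norm of its gradient is thus multiplied by at most $1-c\eta$ at each step, and is at most $n^{-10}$ for $t>TL^2$. Since $h\le\Lambda$, (17) gives, for such $t$,
$$
f_j=\sigma^{-1}(\widehat p_j)+O(\Lambda|S|+1/n),\qquad0\le j\le k.\tag{18}
$$
Moreover, $|S|\le|S^*|+C\widehat m_{y'}(h+\Lambda|\bar d|)$, so
$$
\Lambda|S|\lesssim n^{-1/2}+L^{-3}(\sqrt\eta+|\bar d|).\tag{19}
$$

**Step 4: Late times.** Let $p=\sigma(1)$. Given the counts, the variables $\widehat p_j-p$ for $j\geq1$ are independent and centred. Their variances are $(4+o(1))p(1-p)\delta^2$ and their fourth moments are $O(\delta^4)$. By Chebyshev's inequality,
$$
\Big|\frac1k\sum_{j\ge1}(\widehat p_j-p)\Big|+|\widehat p_0-p|\le\frac L{\sqrt n},\qquad\frac1k\sum_{j\ge1}(\widehat p_j-p)^2=(4+o(1))p(1-p)\delta^2.
$$
The second derivative of $\sigma^{-1}$ at $p$ is positive, because $p>1/2$. A second-order expansion in (18), together with (19), gives a constant $c_1>0$ such that
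$$
\bar d=(c_1+o(1))\delta^2+O(Ln^{-1/2}+L^{-3}\sqrt\eta).\tag{20}
$$

Since $T\ge t_{\mathcal L}$, we have $\eta\le\delta^2$ and $Ln^{-1/2}=o(\delta)$. Hence $\Lambda|S|=o(\delta)$. By (18), the scores $f_1,\dots,f_k$ are $1+o(1)$ and have empirical variance $\asymp\delta^2$. As the model is well specified, for every real $c$,
$$
\mathcal L(cw_t)-\mathcal L(w^*)\gtrsim\frac1k\sum_{j\ge1}\min\{1,(cf_j-1)^2\}.
$$
The right side is $\gtrsim\delta^2$ for $c\in[1/2,2]$ and $\gtrsim1$ otherwise. This proves part 2.

If $\nu>1/2$ and $T\ge t_c$, then $\sqrt\eta\le\delta^2$ and $Ln^{-1/2}=o(\delta^2)$. By (20), $\bar d\gtrsim\sqrt\eta$. Thus $y'^\top w_t\ge(cL-C_0)h>0$, which is the wrong sign. This proves part 3. ∎

### D.2 Proof of Corollary 2

By Theorem 1 and Markov's inequality, the iterate at time $\lceil t_{\mathcal L}\rceil$ has excess logistic risk at most $n^{-1/(1+\nu)}\log n$, with probability tending to one.

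For (a), apply Theorem 4 with $T=t_{\mathcal L}(\log n)^{2/\nu}$. By part 2, every iterate that meets the logistic bound has $t\le T\log^2n$, so part 1 applies to it.

For (b), take $T=n^{1/(\theta+\nu)-\epsilon}$. By part 1, every iterate that meets the zero-one bound has $t>T\log^2n$, so part 2 applies to it. ∎

### D.3 Proof of Theorem 5

Here $\nu>1/2$, so $t_c=o(n)$. The lower bound is Theorem 4 with $T=t_c$. The upper bound is Theorem 1 at $t=\lceil t_c\rceil$, where $\delta_t^2\asymp t_c^{-1/2}\le t_c^{-\theta}$.

The better procedure stops GD slightly earlier and then takes one regularised Newton step. We use three independent samples of size $n$; splitting a single sample changes only constants. For a small $\epsilon>0$, let
$$
t_1=\lceil t_cn^{-3\epsilon}\rceil,\qquad t_2=\lceil t_cn^\epsilon\rceil,\qquad\eta=1/t_2,\qquad\delta_{(i)}=\delta_{t_i}.
$$
Since $1/2<\nu<1$ and $\theta<1/2$, we can fix $\epsilon$ so that, for large $n$, we have $t_2\le n$, $\delta_{(2)}\le n^{-1/8}$, and
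$$
t_1^{-1}\le\delta_{(1)}^2,\qquad\delta_{(1)}^2\delta_{(2)}^2+t_1^{\nu-2}\lesssim\eta,\qquad\delta_{(2)}^2\le t_2^{-\theta}.\tag{21}
$$
The norms $\|\cdot\|_\pm$ now refer to $t_2$. Let $\widetilde w$ be the GD iterate at time $t_1$ on the first sample. With $\widehat{\mathcal L}_2,\widehat{\mathcal L}_3$ the empirical risks of the other two samples, define
$$
A=\big(\nabla^2\widehat{\mathcal L}_2(\widetilde w)+\eta I\big)^{-1},\qquad\widehat w=\widetilde w-A\big(\nabla\widehat{\mathcal L}_3(\widetilde w)+\eta\widetilde w\big).
$$

**Step 1: The initial estimate.** By Lemma 2 at time $t_1$, we may replace $\widetilde w$ by $w^*+v$, where $v$ is the sum of the two vectors in that lemma. This alters $\widehat w$ only on a negligible event. For an independent $X$, (4)–(6) at time $t_1$ give
$$
\|v\|_+\prec\delta_{(1)},\qquad|X^\top v|\prec\delta_{(1)}+t_1^{-(1-\nu)/2},\qquad\big(P(X^\top v)^4\big)^{1/2}\prec\delta_{(1)}^2+t_1^{\nu/2-1}.\tag{22}
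$$
With overwhelming probability, the second sample satisfies (7) and $\max_i|X_i^\top v|\le1$. Then $A\preceq C\Gamma_\eta^{-1}$. We restrict to this event, which is independent of the third sample.

**Step 2: The decomposition.** We have $\widehat w=w^*+z+b$, where
$$
\begin{aligned}
z&=-A\,(\nabla\widehat{\mathcal L}_3-\nabla\mathcal L)(\widetilde w),\\
b&=A\Big[(\nabla^2\widehat{\mathcal L}_2-\nabla^2\mathcal L)(\widetilde w)\,v+\big(\nabla^2\mathcal L(\widetilde w)v-\nabla\mathcal L(\widetilde w)\big)-\eta w^*\Big].
\end{aligned}
$$
Conditionally on the first two samples, Lemma 3(a) gives $|x^\top z|\prec\|x\|_-/\sqrt n$. We bound the three terms in the bracket in the norm $\|\cdot\|_-$.

- The first is $\prec\delta_{(2)}\delta_{(1)}$, by Lemma 3(c) conditionally on the first sample.
- Since $\nabla\mathcal L(w^*)=0$, the second equals $P[\xi X]$ with $|\xi|\le(X^\top v)^2$. By (6) and (22), it is $\prec\delta_{(1)}^2+t_1^{\nu/2-1}$.
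- The third is at most $K\sqrt\eta$.

By (21), $\|b\|_+\prec t_2^{-1/2}$. Thus (4) holds at time $t_2$, and Lemma 1 gives
$$
\mathbb E\,\mathcal R(\widehat w)\lesssim\Psi(t_2)\lesssim t_2^{-\beta}\le n^{-\epsilon\beta}\,t_c^{-\beta}.\qquad∎
$$
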